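# Sharp Steady-State Byzantine Attenuation and Interval Width in Federated Conformal Prediction via Partial Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients share only $M$ of $D$ parameters per round, the energy that a stochastic poisoning attack injects in one round falls by the factor $M/D$. Lari, Arablouei, and Werner pair this fact with a bound of order $\mathcal D_k^{1/4}$ on the deviation of the conformal interval width, where $\mathcal D_k$ is the steady-state error of client $k$. They leave open how $\mathcal D_k$ depends on $M$ and what adaptive attackers can achieve. We determine $\mathcal D_k$ up to a factor that depends only on a conditioning parameter. The result covers the stochastic attack and the worst energy-limited adaptive attacks, with or without knowledge of the masks. For small stepsizes, we obtain the steady-state attenuation factors exactly for both adaptive classes, and within a factor $1+O(1/L)$ for the stochastic attack with $L$ participants per round. Mask-aware attacks are attenuated in the steady state even though their injected energy is not reduced. For symmetric unimodal noise, we derive matching bounds on the mean-square width and replace the exponent $1/4$ by the sharp exponents $1$ and $1/2$.

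## I. Introduction

Federated learning trains a common model on data that remain with the clients. Partial-sharing online federated learning (PSO-Fed) [4] lowers its communication cost by exchanging a random subset of the parameters in each round. Conformal prediction turns a trained predictor into prediction intervals [5] and has been extended to federated networks [6].

Byzantine clients can attack both stages. Defenses for the calibration stage are developed in [7], [8]. They protect coverage, but they do not remove the excess width caused by a poisoned predictor. The PRISM-FCP framework of Lari, Arablouei, and Werner [1], [2] addresses this by training with PSO-Fed. Its attenuation theorem [1, Theorem 2] shows that the expected energy injected per round by a stochastic attack is multiplied by $M/D$. It also bounds the expected width deviation by
$$\Phi_k(M)\le K_{\omega,k}\,\mathcal D_k(M)^{1/4}.$$
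As noted in [1], the first statement does not control $\mathcal D_k(M)$, because partial sharing also changes the learning dynamics. Adaptive and mask-aware attackers are posed there as an open problem.

The closest analysis of these dynamics is [3]. It expresses the steady-state error under the stochastic attack through the inverse of a matrix of order $(K+1)^2D^2$, where $K$ is the number of clients, and studies the net effect of $M$ by simulation. Its derivation factorizes expectations over downloads and uploads, although these share masks and participation indicators. Similar matrix formulas are known for diffusion over noisy links [9], [10]. SparseFed [11] certifies robustness to poisoning for a different mechanism, top-$k$ sparsification with clipping.

In this paper, we analyze the recursion of [1] with these dependences retained. We identify a random weighted sum of the server and client models that communication preserves in conditional mean. Bounding the fluctuation of a conserved average by the loss of disagreement is an idea from randomized consensus [12], and our steady-state balances follow the energy method of adaptive filtering [9]. Our contributions are:

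- *Steady-state error:* We give explicit, matching upper and lower bounds on $\mathcal D_k$ for every sharing level, with heterogeneous clients and three attack classes (Section III-C).
- *Attenuation factors:* We compute the small-stepsize attenuation. With sharing ratio $p\le1/2$ and participation ratio $s$, it has order $ps^2$ for stochastic and mask-aware attacks, and order $p^2s^2$ for adaptive mask-oblivious attacks (Section III-C).
- *Interval width:* We convert these results into sharp width bounds (Section III-D). A local second-order upper bound on the width is due to Lei et al. [5, Theorem 3.1]. We use a global, two-sided version of their argument.

*Mathematical Notations:* Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ depends only on the parameter $\kappa$ of A1–A2 and, in statements about width, on the quantities in A4. Unmarked sums run over the clients $1,\dots,K$.

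## II. Preliminaries

### A. System Model

In round $n$, client $k$ observes $x_{k,n}\in\mathbb R^D$ and $y_{k,n}=w^{\star\top}x_{k,n}+\nu_{k,n}$. Let $\mathbf R_k=\mathbb E[x_{k,n}x_{k,n}^\top]$, $\bar{\mathbf R}=K^{-1}\sum_k\mathbf R_k$, and $\sigma_k^2=\mathbb E\nu_{k,n}^2$.

### B. Partial Model Sharing

The server selects a set $\mathcal S_n$ of $L$ participants, with indicators $a_{k,n}$. The mask $\mathbf S_{k,n}$ is diagonal with $M\ge1$ ones and $D-M$ zeros. Starting from zero, the training phase of [1, Algorithm 1] is
$$
\begin{aligned}
\bar w_{k,n}&=w_{k,n-1}+a_{k,n}\mathbf S_{k,n-1}(w_{n-1}-w_{k,n-1}),\\
w_{k,n}&=\bar w_{k,n}+\mu x_{k,n}(y_{k,n}-\bar w_{k,n}^\top x_{k,n}),\\
w_n&=w_{n-1}+\frac1L\sum_k a_{k,n}\mathbf S_{k,n}(w_{k,n}+d_{k,n}-w_{n-1}).
\end{aligned}\tag{1}
$$
Here $d_{k,n}$ is the perturbation, which is zero for benign clients. Within a round, the order of the draws is participants, data, masks, perturbations.

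### C. Byzantine Attacks during Training

A fixed set of $bK$ clients is Byzantine, with $0<b<1$. Linear aggregation cannot resist unbounded perturbations, so we impose the budget
$$\mathbb E\big[\|d_{k,n}\|^2\mid\mathcal S_n\big]\le\mathcal E,\qquad \mathcal E>0.\tag{2}$$
We consider three classes.

- *Stochastic (st):* As in [1], $d_{k,n}=\tau_{k,n}\delta_{k,n}$, where $\tau_{k,n}$ is Bernoulli$(p_a)$ and $\delta_{k,n}$ is centered Gaussian with covariance $\sigma_B^2\mathbf I$. Both are drawn independently of everything else, and $\mathcal E=Dp_a\sigma_B^2$.
- *Adaptive and mask-oblivious (ob):* The perturbations are arbitrary, jointly randomized functions of everything drawn before the masks of round $n$, subject to (2).
- *Adaptive and mask-aware (aw):* They may also depend on the round-$n$ masks of all clients.

### D. Federated Conformal Prediction

Following [1], let $\omega_{k,n}$ be twice the $(1-\alpha)$-quantile of $|y-w_{k,n}^\top x|$ for a fresh sample of client $k$, conditional on training. Let $\omega_k^\star$ be the same quantity for $w^\star$. We denote by $\mathcal D_k$, $\Phi_k$, and $\Psi_k$ the values of $\limsup_t t^{-1}\sum_{n\le t}\mathbb EZ_n$ for
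$$Z_n=\|w_{k,n}-w^\star\|^2,\qquad |\omega_{k,n}-\omega_k^\star|,\qquad \omega_{k,n}^2-\omega_k^{\star2},$$
respectively. For an adaptive class, we also take the supremum over its attacks.

We average over time because errors under adaptive attacks need not converge. Under the stochastic attack the mean-square error converges (Lemma 3), and our results also hold with the unaveraged definitions of [1].

## III. Theoretical Analysis

### A. Assumptions and Definitions

**A1:** The pairs $(x_{k,n},\nu_{k,n})$ are IID over $n$ and independent over $k$. The noise is centered and independent of the input. For some $\lambda,\sigma>0$ and $\kappa\ge1$, we have $\lambda\mathbf I\preceq\mathbf R_k\preceq\kappa\lambda\mathbf I$ and $\sigma^2\le\sigma_k^2\le\kappa\sigma^2$.

**A2:** The stepsize $\mu>0$ satisfies $\mu\|\mathbf R_k\|\le1/4$ and $\mu\,\mathbb E[\|x_{k,n}\|^2x_{k,n}x_{k,n}^\top]\preceq(2-1/\kappa)\mathbf R_k$.

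**A3:** We have $2\le L\le K$. The participant sets and masks are uniform, mutually independent, and independent of the data.

Independence over time is stronger than the stationarity stated in [1]. However, the results that [1] imports from [3] also treat the current input as independent of the current error.

Put $p=M/D$, $q=1-p$, $s=L/K$, $\eta=\mu\lambda$, $Q=\mu\eta D\sigma^2$, and
$$\theta=q+s+\eta,\qquad \chi=\frac{ps}{ps+\eta},\qquad \bar c=q+ps,\qquad W=q+s-\frac{sq}K.\tag{3}$$
We often use $s\le\bar c\le W\le q+s\le2\bar c$ and $W\le\theta\le3$.

### B. Conservation, Stability, and Dissipation

We drop the round index and mark quantities of the next round by a prime. Define
$$e_0=w_{n-1}-w^\star,\quad e_k=w_{k,n}-w^\star,\quad \bar e_k=\bar w_{k,n}-w^\star,\quad u_k=e_k-e_0,\quad\bar u_k=\bar e_k-e_0,$$
$$u_a=\frac1L\sum_ka_ku_k,\qquad h=\frac1L\sum_ka_k\mathbf S_ku_k,\qquad \xi=\frac1L\sum_ka_k\mathbf S_kd_k.$$
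Let $\mathcal G$ be the history just before the current masks are drawn, and $\mathcal F$ the history at the end of the round. By (1),
$$
\begin{gathered}
e_0'=e_0+h+\xi,\qquad \bar e_k'=(\mathbf I-a_k'\mathbf S_k)e_k+a_k'\mathbf S_ke_0',\\
\bar u_k'=(\mathbf I-a_k'\mathbf S_k)(u_k-h-\xi).
\end{gathered}\tag{4}
$$

Given the history before the current data, the increments $g_k=e_k-\bar e_k$ are independent with means $-\mu\mathbf R_k\bar e_k$. Under the same conditioning, A1–A2 give
$$\mathbb E\|g_k\|^2\lesssim\eta\|\bar e_k\|^2+Q,\qquad \mathbb E\|e_k\|^2=\bar e_k^\top(\mathbf I-\boldsymbol\Lambda_k)\bar e_k+Q_k.\tag{5}$$
Here $Q_k=\mu^2\sigma_k^2\operatorname{tr}\mathbf R_k\asymp Q$. The matrix $\boldsymbol\Lambda_k=2\mu\mathbf R_k-\mu^2\mathbb E[\|x_k\|^2x_kx_k^\top]$ has its eigenvalues in $[\eta/\kappa,\bar\eta]$, where $\bar\eta=\min\{2\kappa\eta,1/2\}$.

The analysis rests on the weights
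$$c_0=sq(1-1/K),\qquad c_k=(q+pa_k)/K\quad(k\ge1),$$
which satisfy $\sum_kc_k=\bar c$ and $c_0+\bar c=W$. Define
$$Y=c_0e_0+\sum_kc_ke_k,\quad A=\sum_kc_k\|e_k\|^2,\quad V=c_0\|e_0\|^2+A,\quad H=\sum_kc_k\|g_k\|^2.$$
Define $\bar Y,\bar A,\bar V$ likewise, with $\bar e_k$ in place of $e_k$ for $k\ge1$. We measure disagreement by
$$U=\frac1K\sum_k\|u_k\|^2,\qquad U_a=\frac1L\sum_ka_k\|u_k\|^2,\qquad P=pqU+pU_a,$$
and by the empirical variance
$$J=\frac1{2L^2}\sum_{j,k}a_ja_k\|\mathbf S_ju_j-\mathbf S_ku_k\|^2.$$
Conditionally on $\mathcal G$, convexity gives
$$\mathbb E\|h\|^2\le P,\qquad \mathbb E\|(\mathbf I-\mathbf S_k)h\|^2\le pqU_a,\qquad \mathbb E\|e_0+h\|^2\le q\|e_0\|^2+\frac psA.\tag{6}$$

**Lemma 1 (Conservation under communication).** Let $\mathbf T=K^{-1}\sum_ka_k'(\mathbf S_k-p\mathbf I)$ and $\boldsymbol\Gamma=(W-q)\mathbf I+\mathbf T$. Then $0\preceq\boldsymbol\Gamma\preceq2s\mathbf I$, $\mathbb E[\boldsymbol\Gamma\mathbf S_k]=sp\mathbf I$, and
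$$\bar Y'=Y+\boldsymbol\Gamma\xi+m,\qquad m=\boldsymbol\Gamma h-spu_a-\frac1K\sum_ka_k'(\mathbf S_k-p\mathbf I)u_k.\tag{7}$$
Moreover,
$$\mathbb E[m\mid\mathcal G]=0,\qquad\mathbb E[\|m\|^2\mid\mathcal G]\lesssim s^2P/L,\tag{8}$$
$$\mathbb E[\bar V'-V]\le-\frac s2\mathbb EJ+2\mathbb E[\xi^\top\boldsymbol\Gamma(e_0+h)]+2s\,\mathbb E\|\xi\|^2.\tag{9}$$

*Proof:* We have $-sp\mathbf I\preceq\mathbf T\preceq sq\mathbf I$ and $\mathbb E[\mathbf T\mathbf S_k]=\mathbb E\mathbf T^2=(spq/K)\mathbf I$. These give the claims on $\boldsymbol\Gamma$. Checking both values of $a_k'$ shows that
$$Kc_k'(\mathbf I-a_k'\mathbf S_k)=q\mathbf I-a_k'(\mathbf S_k-p\mathbf I).$$
Insert this and (4) into $\bar Y'=We_0'+\sum_kc_k'\bar u_k'$, and subtract $Y=We_0+\sum_kc_ku_k$. This yields (7).

Since $\mathbb E[\boldsymbol\Gamma h\mid\mathcal G]=spu_a$, the vector $m$ is conditionally centered. Up to a $\mathcal G$-measurable vector, it is the sum of $p\mathbf Tu_a$, $\boldsymbol\Gamma(h-pu_a)$, and the last term in (7). Their conditional second moments are at most $s^2pq/L$ times $U_a$, $4U_a$, and $U$, respectively. This proves (8).

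For (9), fix one coordinate and write $J_i$ for its contribution to $J$. The variance identity gives
$$(e_0')^2=e_0^2+\frac1L\sum_ka_kS_k(e_k^2-e_0^2)+\zeta,\qquad\zeta=-J_i+2\xi(e_0+h)+\xi^2.$$
Downloading commutes with squaring. The squared coordinates therefore obey (4) with $\zeta$ in place of $\xi$. By (7), this coordinate contributes $\mathbb E[\Gamma\zeta]$ to $\mathbb E[\bar V'-V]$.

The $(j,k)$ term of $J_i$ vanishes unless $j\ne k$ and $S_j+S_k\ge1$. In that case,
$$\mathbb E[\Gamma\mid\mathcal G,S_j,S_k]\ge s(1-p/K)\ge s/2.$$
Summing over the coordinates proves (9). ∎

**Lemma 2 (Energy and drift of the attack).** Define $(N,G)$ for the classes st, ob, and aw by
$$\big(pb\mathcal E/L,\ 0\big),\qquad\big(p(b/L+b^2)\mathcal E,\ p^2b^2\mathcal E\big),\qquad\big((b/L+b^2)\mathcal E,\ pb^2\mathcal E\big),$$
respectively. Then $\mathbb E\|\xi\|^2\le N$, with equality for st. If $v$ is determined before the current participants are drawn, then
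$$|\mathbb E[v^\top\xi]|\le\sqrt{G\,\mathbb E\|v\|^2},\qquad|\mathbb E[v^\top\boldsymbol\Gamma\xi]|\le2s\sqrt{G\,\mathbb E\|v\|^2}.\tag{10}$$

*Proof:* The stochastic case follows from independence and centering. Otherwise, $\mathbb E[\|\mathbf S_kd_k\|^2\mid\mathcal S_n]\le\mathcal E_1$, where $\mathcal E_1=p\mathcal E$ for ob and $\mathcal E_1=\mathcal E$ for aw. The number $B$ of Byzantine participants satisfies $\mathbb EB^2\le bL+b^2L^2$. Thus $\|\xi\|^2\le BL^{-2}\sum_ka_k\|\mathbf S_kd_k\|^2$ gives the energy bound.

Since $\boldsymbol\Gamma$ is diagonal, $|v^\top\boldsymbol\Gamma\mathbf S_kd_k|\le2s\|\mathbf S_kv\|\|\mathbf S_kd_k\|$. By Cauchy–Schwarz,
$$\mathbb E[a_k\|\mathbf S_kv\|\|\mathbf S_kd_k\|]\le s\sqrt{p\mathcal E_1\mathbb E\|v\|^2}.$$
Summing over the $bK$ Byzantine clients and dividing by $L$ gives both parts of (10). ∎

**Lemma 3 (Mean-square stability).** The second moments of all errors are bounded in $n$. Without noise and attack, they tend to zero. Under the stochastic attack, they converge.

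*Proof:* First remove the noise and the attack. Put $\epsilon=\eta/\kappa$ and $t=\epsilon s/(2p)$. By (5) and (9),
$$\mathbb E[(1+\epsilon)A'+c_0\|e_0'\|^2]\le\mathbb EV.$$
Add $t$ times the last inequality in (6). For $F=(1+\epsilon)A+(c_0+t)\|e_0\|^2$, we obtain
$$\mathbb EF'\le\mathbb E[(1+\epsilon/2)A+(c_0+qt)\|e_0\|^2]\le\varrho\,\mathbb EF$$
for some $\varrho<1$. Noise and attack add a term with bounded second moment to the next state. By Minkowski's inequality, $\mathbb EF$ then stays bounded. Both conclusions pass to each client through (5) and $\mathbb E\|\bar e_k'\|^2\le(1-ps)\mathbb E\|e_k\|^2+\mathbb E\|e_0'\|^2$.

Under the stochastic attack, each error is a vanishing transient plus a sum of orthogonal responses to past noise and perturbations. The second moment of a response is invariant under time shifts. The sum of these moments is therefore nondecreasing in $n$ and bounded, so it converges. ∎

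From now on, $\langle Z\rangle$ denotes the limit of $t^{-1}\sum_{n\le t}\mathbb EZ_n$ along a sequence of horizons. We choose the sequence so that the upper limit of interest is attained and the finitely many averages below converge. Then $\langle\cdot\rangle$ is linear and positive, and Lemma 3 gives $\langle Z'\rangle=\langle Z\rangle$. Write
$$\|v\|_*=\langle\|v\|^2\rangle^{1/2},\qquad X=\|e_0\|_*^2,\qquad\mathcal I=N+\sqrt{GX}+WQ/s.$$

**Lemma 4 (Dissipation controls disagreement).** We have
$$\langle P\rangle\lesssim\langle J\rangle+\langle H\rangle/s+N,\tag{11}$$
$$\langle P\rangle\lesssim\mathcal I,\qquad\eta\langle A\rangle+\eta\langle\bar A\rangle+\langle H\rangle\lesssim s\mathcal I.\tag{12}$$

*Proof:* Keep only the coordinates on which exactly one of two masks is active. This gives
$$J\ge\frac1{L^2}\sum_{j\ne k}a_ja_k\|(\mathbf I-\mathbf S_j)\mathbf S_ku_k\|^2.$$
Since $L\ge2$, it follows that $\mathbb EJ\ge\frac12pq\,\mathbb EU_a$.

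To control the nonparticipants, we look one round ahead. The masks $\mathbf B_k=\mathbf S_k'(\mathbf I-\mathbf S_k)$ are independent with mean $pq\mathbf I$, and $pq\le1/4$. If $a_k'=1$, then $\mathbf S_k'u_k'=\mathbf B_k(u_k-h-\xi)+\mathbf S_k'g_k'$. An empirical variance is a squared seminorm and is at most the mean square. Hence
$$2J'+\frac{2H'}s\ge\frac1{L^2}\sum_{j\ne k}a_j'a_k'\|(\mathbf I-\mathbf B_j)\mathbf B_k(u_k-h-\xi)\|^2.$$
The indicators $a'$ are independent of the norms on the right. Using (6) and $\|v_1-v_2-v_3\|^2\ge\frac13\|v_1\|^2-\|v_2\|^2-\|v_3\|^2$, we find that the right side has expectation at least
$$\tfrac18pq\,\mathbb EU-pq\,\mathbb EU_a-N.$$
Also, (4) and (6) give $\mathbb EU_a'\le4(q\,\mathbb EU+pq\,\mathbb EU_a+N+\mathbb EH'/s)$. Averaging these three estimates proves (11).

Next, combine $\langle V'\rangle=\langle V\rangle$ with (5), (6), (9), and (10) for $v=e_0$:
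$$s\langle J\rangle+\eta\langle\bar A\rangle\lesssim s\mathcal I+s\sqrt{N\langle P\rangle}.$$
By (5), $\eta\langle A\rangle+\langle H\rangle\lesssim\eta\langle\bar A\rangle+WQ$. Thus (11) gives $\langle P\rangle\lesssim\mathcal I+\sqrt{N\langle P\rangle}$. Since $N\le\mathcal I$, (12) follows. ∎

**Lemma 5 (Balance of the conserved sum).** Let $\ell=\sum_kc_k'g_k'$, and define $\Delta$ and $r$ by
$$\Delta=Y'-Y=\boldsymbol\Gamma\xi+m+\ell,\qquad\mathbb E[\ell\mid\mathcal F]=-\frac{\mu\bar c}W\bar{\mathbf R}Y+r.\tag{13}$$
Then
$$
\begin{gathered}
\|Y-We_0\|_*^2\le\frac Wp\langle P\rangle,\qquad\|\ell\|_*^2\lesssim\frac{\langle H\rangle}K+\eta^2W\langle\bar A\rangle,\\
\|r\|_*^2\lesssim\frac{\eta^2W}p\big(\langle P\rangle+\langle H\rangle+N\big),
\end{gathered}\tag{14}
$$
and
$$\frac{2\mu\bar c}W\|Y\|_*^2=2\langle Y^\top\bar{\mathbf R}^{-1}(\boldsymbol\Gamma\xi+r)\rangle+\langle\Delta^\top\bar{\mathbf R}^{-1}\Delta\rangle.\tag{15}$$

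*Proof:* The first bound follows from $\sum_kc_k\|u_k\|^2\le P/p$ and Cauchy–Schwarz. For the second, condition on the history before the next data. Then $\ell$ has mean $-\mu\sum_kc_k'\mathbf R_k\bar e_k'$, its summands are independent, and $c_k'\le1/K$.

Since $\mathbb E[c_k'\mid\mathcal F]=\bar c/K$,
$$r=-\mu\bar c\,\bar{\mathbf R}(e_0-Y/W+h+\xi)-\mu\,\mathbb E\Big[\sum_kc_k'\mathbf R_k(u_k'-g_k')\,\Big|\,\mathcal F\Big].$$
The same Cauchy–Schwarz estimate, together with (6) and Lemma 2, gives the third bound. Finally, expand $\langle Y'^\top\bar{\mathbf R}^{-1}Y'\rangle=\langle Y^\top\bar{\mathbf R}^{-1}Y\rangle$ and use (8) and (13) to obtain (15). ∎

### C. Steady-State Error and Byzantine Attenuation

**Theorem 1 (Steady-state error).** Under A1–A3, every benign client satisfies
$$\mathcal D_k\asymp\mathcal N+\mathcal A,\qquad \mathcal N=\mu D\sigma^2\Big(\frac\eta{\eta+ps}+\frac1{K\theta}\Big),\tag{16}$$
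where the attack term $\mathcal A$ for the three classes is
$$
\begin{aligned}
\mathcal A_{\rm st}&=\frac{b\mathcal E}{L\theta}\cdot\frac{ps}{ps+\eta}\Big(1+\frac{ps^2}{\eta\theta}\Big),\\
\mathcal A_{\rm ob}&=\mathcal A_{\rm st}+b^2\mathcal E\,\frac{ps(ps+\eta)}{\eta^2\theta^2},\qquad
\mathcal A_{\rm aw}=\frac{\mathcal A_{\rm ob}}p.
\end{aligned}
$$

*Proof:* See Appendices A and B.

**Corollary 1 (Dependence on the sharing level).** The terms $\mathcal A_{\rm st}$ and $\mathcal A_{\rm ob}$ increase with $M$, and $\mathcal A_{\rm st}(M)\lesssim(M/D)\,\mathcal A_{\rm st}(D)$. If $p\le1/2$ and $\eta\le s$, then
$$\frac{\mathcal A_{\rm st}(M)}{\mathcal A_{\rm st}(D)}\asymp\begin{cases}ps,&p\le\eta/s,\\ \eta,&\eta/s\le p\le\eta/s^2,\\ ps^2,&p\ge\eta/s^2.\end{cases}$$

*Proof:* Monotonicity holds because $\theta$ decreases in $p$. It also gives the $M/D$ bound for $p>1/2$. We have $\mathcal A_{\rm st}(D)\asymp b\mathcal Es/[L\eta(s+\eta)]$. For $p\le1/2$ we have $\theta\asymp1$, so the ratio has order $p(s+\eta)(\eta+ps^2)/(\eta+ps)$. The remaining claims follow. ∎

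The per-round factor $M/D$ therefore survives in the steady state up to a constant. Under low participation it understates the gain, and in the middle regime a further reduction of $M$ does not change the order of the attack term.

**Theorem 2 (Small-stepsize attenuation factors).** Assume A1–A3, and let $\mu\to0$ with everything else fixed. Define
$$\rho_{\rm st}=\frac{ps^2}{\bar cW},\qquad\rho_{\rm ob}=\frac{p^2s^2}{\bar c^2},\qquad\rho_{\rm aw}=\frac{ps^2}{\bar c^2}\Big(1+\frac{(K-1)pq}{K^2}\Big).\tag{17}$$
For either adaptive class, with its factor $\rho$, every benign client satisfies
$$\mu^2\mathcal D_k\longrightarrow\rho\,\frac{b^2\mathcal E}{\lambda_{\min}(\bar{\mathbf R})^2}.$$
For the stochastic attack,
$$\mu\mathcal D_k=(\gamma_\mu+o(1))\,\rho_{\rm st}\,\frac{b\,p_a\sigma_B^2}{2L}\operatorname{tr}\bar{\mathbf R}^{-1},$$
where $0\le\gamma_\mu-1\lesssim1/L$, and $\gamma_\mu=1$ when $M=D$. All three factors equal one when $M=D$.

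*Proof:* See Appendix C.

*Remark 1 (Mask-aware attacks):* A mask-aware attacker can put its entire budget on the shared coordinates, so no per-round attenuation holds. It is still attenuated in the steady state because its drift along any fixed direction is limited by (10).

*Remark 2 (Mask timing):* Our results concern the recursion as printed in [1], where the download uses $\mathbf S_{k,n-1}$ and the upload uses $\mathbf S_{k,n}$. A client then uploads coordinates that the server has not just overwritten, which pulls the server back toward the clients. The results do not apply if both transfers of a round use the same mask. The experimental gains reported in [1] are smaller than Corollary 1 would suggest, and we have not rerun those experiments.

### D. Consequences for Interval Width

**A4:** The variable $\nu_{k,n}/\sigma_k$ has an even Lipschitz density $f$ that is nonincreasing on $[0,\infty)$. At the $(1-\alpha)$-quantile $y_0$ of $|\nu_{k,n}|/\sigma_k$, the derivative $f'(y_0)$ exists and is negative. There are $\beta>0$ and $\alpha_1>\alpha$ such that, for all $v$,
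$$\mathbb P\big(|v^\top x_{k,n}|\ge\beta\sqrt{v^\top\mathbf R_kv}\big)\ge\alpha_1.$$

Gaussian noise and Gaussian inputs with arbitrary means satisfy A4. This includes the synthetic model of [1].

**Lemma 6 (Two-sided width bound).** Under A1 and A4, every training realization satisfies $\omega_{k,n}^2-\omega_k^{\star2}\asymp\lambda\|e_k\|^2$.

*Proof:* Rescale so that $\sigma_k=1$, and fix $e_k$. Put $\zeta=e_k^\top x$ and $t^2=\mathbb E\zeta^2\asymp\lambda\|e_k\|^2$. Let $F$ be the distribution function of $|\nu-\zeta|$ and $y_e$ its $(1-\alpha)$-quantile. For $y\ge0$, define
$$\phi(y,u)=\mathbb P(|\nu|\le y)-\mathbb P(|\nu-u|\le y)=\int_0^{|u|}[f(y-v)-f(y+v)]\,dv.$$
The integrand is nonnegative. By A4, $\phi(y,u)\lesssim u^2$ and $\phi(y_0,u)\gtrsim\min\{u^2,1\}$, and also $f(y_0)>0$.

For small $v>0$, we have $F(y_0+v)\ge1-\alpha+f(y_0)v-Ct^2$. Hence $y_e-y_0\lesssim t^2$ for small $t$. For all $t$, Markov's inequality gives $y_e^2\le(1+t^2)/\alpha$. Together these yield $y_e^2-y_0^2\lesssim t^2$.

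Conversely, $F$ is $2f(0)$-Lipschitz, and
$$1-\alpha-F(y_0)=\mathbb E\phi(y_0,\zeta)\gtrsim\min\{t^2,1\}.$$
Thus $y_e-y_0\gtrsim\min\{t^2,1\}$. Choose $y_1$ with $\alpha_1\mathbb P(|\nu|\le y_1)>\alpha$. By independence, $\mathbb P(|\nu-\zeta|\ge\beta t-y_1)>\alpha$, so $y_e\ge\beta t-y_1$. These two bounds give $y_e^2-y_0^2\gtrsim t^2$ for all $t$. ∎

**Theorem 3 (Steady-state interval width).** Under A1–A4, for every benign client and each attack class,
$$\Psi_k\asymp\lambda(\mathcal N+\mathcal A),\tag{18}$$
$$\Phi_k\lesssim\min\Big\{\frac{\lambda(\mathcal N+\mathcal A)}\sigma,\ \sqrt{\lambda(\mathcal N+\mathcal A)}\Big\}.\tag{19}$$
The reverse of (19) holds whenever $\mathcal A\ge\mathcal N$ and $\mu\le\mu_0$. The threshold $\mu_0>0$ may depend on $K,L,M,b,p_a$ and the input laws, but not on $\sigma$ or $\mathcal E$.

*Proof:* Lemma 6 and Theorem 1 give (18). Let
$$\psi(t)=\sqrt{\sigma^2+t}-\sigma\asymp\min\{t/\sigma,\sqrt t\}.$$
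Since $\omega_k^\star\asymp\sigma$, Lemma 6 gives $\omega_{k,n}-\omega_k^\star\asymp\psi(\lambda\|e_k\|^2)$. Concavity of $\psi$ proves (19).

The map $t\mapsto\psi(\lambda t^2)$ is convex, so $\Phi_k\gtrsim\psi(\lambda\langle\|e_k\|\rangle^2)$. Appendix D exhibits an attack in each class with $\langle\|e_k\|\rangle^2\gtrsim\mathcal A$ for $\mu\le\mu_0$. This proves the reverse bound. ∎

*Remark 3 (Comparison of hypotheses):* The width bound of [1] does not assume A4. It requires a fixed density lower bound $f_{\min}$ between the two quantiles, almost surely. This forces $|\omega_{k,n}-\omega_k^\star|\le2/f_{\min}$. Gaussian perturbations make $e_k$ unbounded, so by Lemma 6 that requirement fails in the Gaussian model, which Theorem 3 covers. Theorems 1 and 2 need neither hypothesis, and Theorem 1 can also be inserted directly into the bound of [1].

## IV. Conclusion and Future Work

We determined the order of the steady-state error of partial sharing under stochastic and energy-limited adaptive attacks, computed its small-stepsize attenuation factors, and derived sharp width bounds. As in [1, Theorem 2], the widths refer to population quantiles, so finite-sample calibration error is not included. It remains open to remove the dependence on $\kappa$ from Theorem 1, to evaluate $\gamma_\mu$ exactly, and to treat temporally dependent inputs.

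## Appendix A: Proof of the Upper Bound in Theorem 1

*Server error.* We first show that
$$X\lesssim\frac N{p\theta}\Big(1+\frac{ps^2}{\eta\theta}\Big)+\frac G{p^2\theta^2}\Big(1+\frac{ps}\eta\Big)^2+\frac Q{ps}+\frac Q{\eta K\theta}.\tag{20}$$

Suppose $\eta\le W$, so that $\theta\asymp W$. Write $Y=Y^-+\Delta^-$, where the minus sign marks the previous round. The vector $Y^-$ is determined before the current participants are drawn, so (10) applies to $\bar{\mathbf R}^{-1}Y^-$. Multiplying (15) by $\lambda$ gives
$$\eta\|Y\|_*^2\lesssim(s\sqrt G+\|r\|_*)\|Y\|_*+s^2N+\|\Delta\|_*^2.$$
By (8), (12), and (14),
$$\|r\|_*^2\lesssim\eta^2W\mathcal I/p,\qquad\|\Delta\|_*^2\lesssim s^2(N+\mathcal I/L)+\eta Ws\mathcal I.$$
Solve for $\|Y\|_*$ and use the first bound in (14):
$$X\lesssim\frac{s^2G}{\eta^2W^2}+\frac{\mathcal I}{pW}+\frac{s^2(N+\mathcal I/L)}{\eta W^2}.$$
Now insert $\mathcal I=N+\sqrt{GX}+WQ/s$. Since $s\le W$, the coefficient of $\sqrt{GX}$ is at most $(1+ps/\eta)/(pW)$. Young's inequality gives (20).

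Suppose instead $\eta>W$, so that $\theta\asymp\eta$. Expand $\|e_0'\|^2$ and use (6), (10), and (12):
$$pX\lesssim\frac ps\langle A\rangle+\mathcal I\lesssim\frac{\mathcal I}\theta.$$
Young's inequality and $W\le\theta$ again give (20).

*Client error.* Let $k$ be any client, and put $Z_k=p^{-1/2}\|\mathbf S_ke_0'\|_*$. By (4), $\|\bar e_k\|_*^2=(1-ps)\|e_k\|_*^2+psZ_k^2$. By (5), $\|e_k\|_*^2=(1-\epsilon_k)\|\bar e_k\|_*^2+Q_k$ for some $\epsilon_k\in[\eta/\kappa,\bar\eta]$. Solving these equations gives
$$\|e_k\|_*^2=\chi_kZ_k^2+\tilde Q_k,\qquad\chi_k\le1,\quad\chi_k\asymp\chi,\quad\tilde Q_k\asymp\frac Q{ps+\eta}.\tag{21}$$

The vector $v=e_0+h+(a_k/L)(\mathbf I-\mathbf S_k)u_k$ is independent of $\mathbf S_k$, and $\mathbf S_kv=\mathbf S_k(e_0+h)$. Since $L\ge2$ and $e_0+h=e_0'-\xi$,
$$Z_k\le\|v\|_*+\sqrt{N/p}\le\tfrac32\sqrt X+\tfrac12\|e_k\|_*+2\sqrt{N/p}.$$
As $\chi_k\le1$, the term $\frac12\|e_k\|_*$ can be absorbed in (21). Therefore
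$$\|e_k\|_*^2\lesssim\chi(X+N/p)+Q/(ps+\eta).$$
Insert (20) and the values of $N$ and $G$. Because $s\le\theta\le3$, the contribution of the $b^2$ part of $N$ is dominated by that of $G$. This gives $\|e_k\|_*^2\lesssim\mathcal N+\mathcal A$, uniformly over the attacks in each class. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

We study three systems:

- (a) the stochastic attack, without observation noise;
- (b) the constant attack $d_k=d$ for all Byzantine $k$, with $\|d\|^2=\mathcal E$, without observation noise;
- (c) observation noise, without attack.

The attacks in (a) and (b) do not depend on the noise. When the noise is restored, its response is therefore orthogonal to the attack response, and the long-run errors add. We set $Q=0$ in (a) and (b), set $\mathcal E=0$ in (c), and define
$$\mathcal M=X+b\mathcal E/L+Q/(ps+\eta).$$

*Common estimates.* The vectors
$$e_0'+\frac{a_k}L(\mathbf I-\mathbf S_k)(u_k+d_k),\qquad e_0'-\frac{a_k}L\mathbf S_k(u_k+d_k)$$
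are independent of $\mathbf S_k$. They agree with $e_0'$ on the shared and unshared coordinates of client $k$, respectively. Hence
$$|Z_k-\sqrt X|\le\varepsilon_k,\qquad\|(\mathbf I-\mathbf S_k)e_0'\|_*\le\sqrt q\,(\sqrt X+\varepsilon_k),$$
where $\varepsilon_k=\frac12(\sqrt X+\|e_k\|_*)+\|a_kd_k\|_*/L$. The last summand vanishes for benign $k$. Otherwise it equals $\sqrt{\mathcal E/(KL)}\le\sqrt{b\mathcal E/L}$.

For benign $k$, (21) gives $\|e_k\|_*\ge\frac12\sqrt{\chi_k}(\sqrt X-\|e_k\|_*)$ and $\|e_k\|_*^2\ge\tilde Q_k$. Consequently,
$$\|e_k\|_*^2\gtrsim\chi X+Q/(ps+\eta).\tag{22}$$

For all $k$, absorption in (21) gives $\|e_k\|_*^2\lesssim\mathcal M$, and then $\|(\mathbf I-\mathbf S_k)e_0'\|_*^2\lesssim q\mathcal M$. Moreover, $\|\bar e_k'\|^2\le\|e_k\|^2+\|e_0'\|^2$, and the right side is independent of $a'$. Thus
$$\Big\langle\frac1L\sum_ka_k\|\bar e_k\|^2\Big\rangle\lesssim\mathcal M,\qquad\langle\bar V\rangle\lesssim W\mathcal M.\tag{23}$$

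By (4),
$$\mathbb E[u_a'\mid\mathcal F]=\frac1K\sum_k(\mathbf I-\mathbf S_k)(e_k-e_0')-\mu\,\mathbb E\Big[\frac1L\sum_ka_k'\mathbf R_k\bar e_k'\,\Big|\,\mathcal F\Big].$$
Take the inner product with $e_0'$ or with a fixed unit vector. In the first sum, the projection $\mathbf I-\mathbf S_k$ may be applied to both factors. Cauchy–Schwarz and $q+\eta\le\theta$ yield
$$|\langle e_0^\top u_a\rangle|\lesssim\min\{\sqrt{X\mathcal M},\,\theta\mathcal M\},\qquad\|\langle u_a\rangle\|\lesssim\theta\sqrt{\mathcal M}.\tag{24}$$

In systems (a) and (c), the vectors $Y$, $\boldsymbol\Gamma\xi$, and $m$ are orthogonal in mean square. Expanding $\|Y'\|_*^2=\|Y\|_*^2$ and using (23), we get
$$\|\boldsymbol\Gamma\xi\|_*^2+\|m\|_*^2+\|\ell\|_*^2=2\mu\Big\langle\bar Y^\top\sum_kc_k\mathbf R_k\bar e_k\Big\rangle\lesssim\eta W\langle\bar V\rangle\lesssim\eta W^2\mathcal M.\tag{25}$$

*System (a).* Here $N=pb\mathcal E/L$. The identity $\|e_0'\|_*^2=\|e_0\|_*^2$ reads
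$$0=2p\langle e_0^\top u_a\rangle+\|h\|_*^2+N.$$
By (24), $b\mathcal E/L\lesssim\min\{\sqrt{X\mathcal M},\theta\mathcal M\}$. The first of these bounds implies $\mathcal M\lesssim X$. The second then implies $X\gtrsim b\mathcal E/(L\theta)$.

Next, $\mathbb E[\xi^\top\boldsymbol\Gamma\xi]=sN$, so Cauchy–Schwarz gives $\|\boldsymbol\Gamma\xi\|_*^2\ge s^2N$. By (25), $X\gtrsim s^2N/(\eta\theta^2)$. With (22), these bounds give $\|e_k\|_*^2\gtrsim\mathcal A_{\rm st}$.

*System (b).* The identities $\langle e_0'-e_0\rangle=0$ and $\langle\Delta\rangle=0$ read
$$bd=-\langle u_a\rangle,\qquad spb\,d=\mu\Big\langle\sum_kc_k\mathbf R_k\bar e_k\Big\rangle.$$
By (23) and (24),
$$X+\frac{b\mathcal E}L\gtrsim\frac{b^2\mathcal E}{\theta^2}\Big(1+\frac{ps}\eta\Big)^2.$$
Multiply by $\chi$, apply (22), and note that $\chi b\mathcal E/L\lesssim\mathcal A_{\rm st}$. At least one of the attacks (a) and (b) therefore causes an error $\gtrsim\mathcal A_{\rm ob}$.

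Replacing its perturbations by $p^{-1/2}\mathbf S_kd_k$ gives a mask-aware attack that obeys (2) and multiplies the attack response by $p^{-1/2}$. This proves the lower bound $\mathcal A_{\rm aw}$.

*System (c).* If $\eta>ps$, then $\mathcal N\lesssim Q/(ps+\eta)$ because $K\theta\ge L$, and (22) suffices. Let $\eta\le ps$. Then (22) gives $\|e_k\|_*^2\gtrsim\mathcal M$, so it remains to show $\mathcal M\gtrsim Q/(\eta K\theta)$.

The fresh noise in $\ell$ gives
$$\|\ell\|_*^2\ge\Big\langle\sum_kc_k^2Q_k\Big\rangle\gtrsim\big(s+q^2(1-s)\big)Q/K.$$
Rewrite (7) as
$$m=(W-q)h-spu_a-\frac1K\sum_ka_k'(\mathbf S_k-p\mathbf I)(e_k-e_0').$$
Condition on $\mathcal G$, on $a'$, and on the masks of the current participants. This fixes $h$ and $e_0'$, while the remaining masks stay independent. Hence
$$\|m\|_*^2\ge\frac{spq}{K^2}\sum_k\big\langle(1-a_k)\|e_k-e_0'\|^2\big\rangle.$$

The contributions of distinct noise variables to $e_k-e_0'=w_{k,n}-w_n$ are orthogonal, also conditionally on the participant sets. With probability $(1-s)^{j+1}$, client $k$ is absent in rounds $n-j,\dots,n$. On this event, $\nu_{k,n-j}$ has not reached the server. By (5), its contribution to $w_{k,n}$ then has second moment at least $(1-\bar\eta)^jQ_k$. Summing over $j$ and using $\bar\eta\lesssim s$ gives
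$$\big\langle(1-a_k)\|e_k-e_0'\|^2\big\rangle\gtrsim(1-s)Q/s.$$
Therefore
$$\|m\|_*^2+\|\ell\|_*^2\gtrsim\big(s+(q^2+pq)(1-s)\big)Q/K=\bar cQ/K.$$
Now (25) gives $\mathcal M\gtrsim Q/(\eta KW)\ge Q/(\eta K\theta)$. ∎

## Appendix C: Proof of Theorem 2

Here $O(\cdot)$ may depend on all fixed parameters, but it is uniform over attacks. By Appendix A, all errors are $O(1/\mu)$ in $\|\cdot\|_*$, and they are $O(\mu^{-1/2})$ under the stochastic attack. For fixed input laws, $\|g_k\|_*^2=O(\mu^2)(1+\|\bar e_k\|_*^2)$. Thus $\|g_k\|_*=O(1)$ in general, and $\|g_k\|_*=O(\sqrt\mu)$ under the stochastic attack.

*Bounded disagreement.* Let
$$\tilde V=\min_z\sum_{k=0}^Kc_k\|e_k-z\|^2=V-\|Y\|^2/W.$$
This is a squared seminorm of the errors, and the choice $z=e_0$ gives $\tilde V\le P/p$. If $\xi$ and all $g_k'$ are removed from one step, Lemma 1 gives $\mathbb E\tilde V'\le\mathbb E\tilde V-\frac s2\mathbb EJ$. Restoring them and applying Minkowski's inequality yields
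$$\langle\tilde V\rangle^{1/2}\le\big(\langle\tilde V\rangle-\tfrac s2\langle J\rangle\big)^{1/2}+O(1).$$
Hence $\langle J\rangle=O(\langle P\rangle^{1/2})$, and (11) implies $\langle P\rangle=O(1)$. By (4) and (6), $\|u_k\|_*\le\sqrt{1-ps}\,\|u_k\|_*+O(1)$. Together with (8) and (14), this gives
$$\|e_k-Y/W\|_*=O(1),\qquad\|\Delta\|_*=O(1),\qquad\|r\|_*=O(\mu).\tag{26}$$

*Stochastic attack.* We have $\langle Y^\top\bar{\mathbf R}^{-1}\boldsymbol\Gamma\xi\rangle=0$, and both $\|Y\|_*\|r\|_*$ and $\|\ell\|_*$ tend to zero. Thus (15) becomes
$$\frac{2\mu\bar c}W\|Y\|_*^2=\frac{b\mathcal E}{LD}\operatorname{tr}\big(\bar{\mathbf R}^{-1}\mathbb E[\boldsymbol\Gamma^2\mathbf S_1]\big)+\langle m^\top\bar{\mathbf R}^{-1}m\rangle+o(1).$$
Given that a diagonal entry of $\mathbf S_1$ equals one, the corresponding entry of $\boldsymbol\Gamma$ has mean $s$ and variance at most $L/K^2=s^2/L$. Therefore
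$$ps^2\mathbf I\preceq\mathbb E[\boldsymbol\Gamma^2\mathbf S_1]\preceq ps^2(1+1/L)\mathbf I.$$
By (8), (12), and $\lambda^{-1}\le\kappa\operatorname{tr}\bar{\mathbf R}^{-1}/D$,
$$0\le\langle m^\top\bar{\mathbf R}^{-1}m\rangle\lesssim\frac1L\cdot\frac{ps^2b\mathcal E}{LD}\operatorname{tr}\bar{\mathbf R}^{-1}+o(1).$$
Divide by $2\bar cW$ and use (26) to obtain the claim. When $p=1$, we have $\boldsymbol\Gamma=s\mathbf I$ and $m=0$, so $\gamma_\mu=1$.

*Adaptive attacks.* Let
$$\bar{\boldsymbol\Gamma}=\mathbb E[\boldsymbol\Gamma\mid\mathcal F]=(W-q)\mathbf I+\frac sK\sum_j(\mathbf S_j-p\mathbf I).$$
On a coordinate selected by $\mathbf S_k$, its entry is $s+(s/K)\sum_{j\ne k}(S_j-p)$. Hence
$$\mathbb E[\bar{\boldsymbol\Gamma}\mathbf S_k]=\bar c\sqrt{\rho_{\rm ob}}\,\mathbf I,\qquad\mathbb E[\bar{\boldsymbol\Gamma}^2\mathbf S_k]=\bar c^2\rho_{\rm aw}\mathbf I.$$
For $v$ determined before the current participants are drawn, it follows that
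$$|\mathbb E[v^\top\boldsymbol\Gamma\xi]|\le\bar c\,b\sqrt{\rho\,\mathcal E\,\mathbb E\|v\|^2}.$$
For ob, this is obtained by averaging over the masks and then applying Cauchy–Schwarz. For aw, apply Cauchy–Schwarz directly to $a_k(\bar{\boldsymbol\Gamma}\mathbf S_kv)^\top d_k$.

By (15) and (26),
$$\frac{\mu\bar c}W\|Y\|_*^2=\langle(Y^-)^\top\bar{\mathbf R}^{-1}\boldsymbol\Gamma\xi\rangle+O(1).$$
Taking $v=\bar{\mathbf R}^{-1}Y^-$ gives $\mu\|Y/W\|_*\le b\sqrt{\rho\mathcal E}/\lambda_{\min}(\bar{\mathbf R})+o(1)$. With (26), this is the upper bound.

For the lower bound, let $d$ be an eigenvector of $\bar{\mathbf R}$ for its smallest eigenvalue, with $\|d\|^2=\mathcal E$. Let the Byzantine clients use $d_k=d$ for ob, and $d_k=\bar{\boldsymbol\Gamma}\mathbf S_kd/(\bar c\sqrt{\rho_{\rm aw}})$ for aw. Both attacks obey (2) and have $\mathbb E[\boldsymbol\Gamma\xi]=\bar c\,b\sqrt\rho\,d$. Then $\langle\Delta\rangle=0$, (13), and (26) give
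$$\mu\langle e_k\rangle=\frac{b\sqrt\rho}{\lambda_{\min}(\bar{\mathbf R})}\,d+O(\mu).\tag{27}$$
Since $\|e_k\|_*\ge\|\langle e_k\rangle\|$, the proof is complete. ∎

## Appendix D: First-Moment Bound for Theorem 3

We use the stochastic attack and the two attacks behind (27). None of them depends on the observation noise. By Jensen's inequality, removing that noise cannot increase $\mathbb E\|e_k\|$. By linearity and Lemma 3, we may then take $\mathcal E=1$. The threshold $\mu_0$ obtained below is thus independent of $\sigma$ and $\mathcal E$.

For the adaptive classes, $\mathcal A\asymp\rho b^2/\eta^2$ when $\mu$ is small. Hence (27) gives $\langle\|e_k\|\rangle^2\gtrsim\mathcal A$.

For the stochastic attack and small $\mu$, we have $\mathcal A\asymp s^2N/(\eta W^2)$, and Appendix C gives $\|Y\|_*^2\lesssim s^2N/\eta$. Define an auxiliary process by $z'=(1-\eta)z+\xi$, started at zero. The vectors $\xi$ are centered and IID over rounds. Therefore, for small $\mu$,
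$$\|z\|_*^2\le N/\eta,\qquad\langle\|z\|^4\rangle\le3(N/\eta)^2+\mathbb E\|\xi\|^4/\eta\lesssim(N/\eta)^2.$$

Since $\langle Y^\top\xi\rangle=0$, the identity $\langle Y'^\top z'\rangle=\langle Y^\top z\rangle$ reads
$$\langle\Delta^\top\xi\rangle=\eta\langle Y^\top z\rangle-(1-\eta)\langle\Delta^\top z\rangle.$$
The left side is $sN+\langle\ell^\top\xi\rangle=sN+o(1)$. By (8), (13), and (26),
$$\langle\Delta^\top z\rangle=-\frac{\mu\bar c}W\langle Y^\top\bar{\mathbf R}z\rangle+o(1).$$
For small $\mu$, Hölder's inequality now gives
$$\frac{sN}\eta\lesssim\langle\|Y\|\|z\|\rangle\le\langle\|Y\|\rangle^{1/2}\langle\|Y\|^2\rangle^{1/4}\langle\|z\|^4\rangle^{1/4}.$$
Thus $\langle\|Y\|\rangle\gtrsim s\sqrt{N/\eta}$. This diverges as $\mu\to0$, whereas $\|e_k-Y/W\|_*=O(1)$. It follows that $\langle\|e_k\|\rangle^2\gtrsim\mathcal A$ for all sufficiently small $\mu$. ∎
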